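\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\prob}{\operatorname{Pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rs}{\textsc{sample}}
\newcommand{\bc}{\textsc{basecount}}
\title{\vspace*{-35pt}\textbf{Counting matroid bases\\ through random sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We estimate the number of bases of an unknown matroid, of rank $r$ on $m$ elements, from uniformly random bases alone. Waiting for repeated samples can take $2^{\Omega(m)}$ draws. We show that $m^{O(\epsilon^{-1}\log^2\epsilon^{-1})}$ draws, and as much time, give a $(1+\epsilon)^r$-approximation for every matroid. Conversely, a constant-factor approximation needs $2^{\Omega(\sqrt m)}$ draws, and relative error $1/m$ needs $2^{\Omega(m)}$. For algorithms that use the samples through statistical queries, our trade-off between cost and accuracy is optimal up to logarithmic factors in the exponent.
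\end{abstract}
\vspace*{15pt}

Bressan, Peserico and Pretto~\cite{BPP} estimate the cardinality $n$ of a set $V$ by counting repeats among $O(\sqrt n)$ uniform samples. For an unstructured set this is optimal~\cite{RT}. The sets that arise in combinatorial counting, however, are exponentially large and highly structured. The classical reduction from counting to sampling~\cite{JVV} exploits their structure by calling samplers for many smaller instances. We ask what can be done when only samples of $V$ itself are available.

We take $V$ to be the set of bases of an arbitrary matroid of rank $r$ on $[m]=\{1,\dots,m\}$. There are doubly exponentially many matroids~\cite{Knuth}, so polynomially many samples cannot identify $V$. Given an independence oracle, $n$ admits a fully polynomial randomized approximation scheme~\cite{ALOV}. Given samples only, the best polynomial-size guarantee we know follows from Anari, Oveis Gharan and Vinzant~\cite{AOV}: the frequencies of the single elements determine $n$ within a factor $e^{r}$.

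Theorem~\ref{thm:upper} lowers this factor to $(1+\epsilon)^r$ for every fixed $\epsilon>0$, in polynomial time. More generally, it reaches a factor $e^{\Delta}$ with $\exp(\tilde O(r/\Delta))$ samples, where tildes hide powers of $\log m$. Theorem~\ref{thm:lower} shows that $\exp(\Omega(\sqrt{m/\Delta}))$ samples are necessary. It is a discrete counterpart of Eldan's theorem on random points in convex bodies~\cite{Eldan}. The two exponents differ quadratically, and we do not close this gap for unrestricted algorithms. For statistical queries we do: Theorem~\ref{thm:sq} shows that the complexity is $\exp(\tilde\Theta(m/\Delta))$ for $\Delta\ge1$.

\section{Estimating the number of bases via least squares}

The algorithm below reveals a random part of each sampled basis, and measures how well polynomials of degree $k$ predict the hidden part. Its estimate of $\ln n$ is a weighted sum of the prediction errors. A polynomial of degree at most $k$ is a function $p(I)=\sum_{|T|\le k}c_T\ind[T\subseteq I]$ of a set $I\subseteq[m]$. We write $D=\sum_{i\le k}\binom mi$ for the number of its coefficients.

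\renewcommand{\thealgorithm}{}
\begin{algorithm}[h!]
\caption{\bc($V,k$)}
\begin{algorithmic}[1]
\State $L\leftarrow m^2$, \ $N\leftarrow m^6D$ \Comment{grid size and number of samples}
\For{$a=1,\dots,N$}
\State $B^a\leftarrow\rs(V)$, listed in random order \Comment{$I^a_j$: set of its first $j$ elements}
\EndFor
\State $w\leftarrow 0$ \Comment{estimate of $\ln n$}
\For{$j\in\{0,\dots,r-1\}$, $e\in[m]$, $s\in\{\frac1L,\frac2L,\dots,1\}$}
\State $y^a\leftarrow\ind[e\in B^a]$ for all $a$
\State $\hat R\leftarrow\min_{\deg p\le k}\frac1N\sum_{a:\,e\notin I_j^a}s^{-y^a}\big(y^a-p(I^a_j)\big)^2$ \Comment{weighted least squares}
\State $w\leftarrow w+\frac{\hat R}{L(r-j)}$
\EndFor
\State \textbf{return} $\exp(w)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $V$ be the set of bases of a matroid of rank $r$ on $[m]$, and let $3\le k\le r$. Then \bc$(V,k)$ takes $m^{6}D=m^{O(k)}$ samples, runs in time $m^{O(k)}$, and with probability at least $3/4$ returns $\hat n$ such that
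\[
|\ln\hat n-\ln n|\le 80\,\frac{r\ln^2k}{k}.
\]
\end{theorem}

Taking $k=O(\epsilon^{-1}\ln^2\epsilon^{-1})$ gives the factor $(1+\epsilon)^r$. If this $k$ exceeds $r$, then $n\le m^k$ and counting repeats already does so at the same cost. The median of $O(\ln\delta^{-1})$ runs fails with probability at most $\delta$.

\begin{proof}
The running time is that of $rmL$ least squares problems with at most $N$ rows and $D$ columns. To bound the error we first express $\ln n$ through optimal prediction errors. We then show that polynomials predict almost optimally, and finally account for the finite sample.

Let $B$ be a uniform basis, let $X_1,\dots,X_r$ be its elements in random order, and let $I_j=\{X_1,\dots,X_j\}$. Write $\eta_j=H(X_{j+1}\mid I_j)$ for the conditional entropy, in nats. By symmetry, $H(X_{j+1}\mid I_i)=\eta_i$ for all $i\le j$. The chain rule gives $\sum_j\eta_j=\ln(n\cdot r!)$, that is,
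\begin{equation}\label{eq:chain}
\ln n=\sum_{j=0}^{r-1}\big(\eta_j-\ln(r-j)\big).
\end{equation}
Fix a triple $(j,e,s)$ with $0\le j<r$, $e\in[m]$ and $s\in(0,1]$. We use the following quantities.
\begin{itemize}\itemsep0pt
\item $y=\ind[e\in B]$ is the bit to be predicted, and $\omega=\ind[e\notin I_j]\,s^{-y}$ is its weight.
\item $\langle Z,Z'\rangle=\E[\omega ZZ']$ and $\|Z\|^2=\langle Z,Z\rangle$. Expectation under the distribution reweighted by $\omega$ is denoted by $\E'$.
\item For $i\le j$, $y_i=\E'[y\mid I_i]$ is the best predictor of $y$ from $I_i$, and $\rho_i=\|y-y_i\|^2$ is its error.
\item For a quantity $Z$ depending on the triple, $A_j(Z)=\frac1{r-j}\sum_{e}\int_0^1Z\,ds$.
\end{itemize}
Let $a_1=\prob[e\in B\setminus I_j\mid I_i]$ and $a_0=\prob[e\notin B\mid I_i]$. Minimizing $\frac{a_1}{s}(1-x)^2+a_0x^2$ over $x$ gives $\rho_i=\E\frac{a_1a_0}{a_1+sa_0}$, with $0/0=0$. In particular $\rho_i$ lies in $[0,1]$ and is nonincreasing in $s$. Moreover
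\[
\int_0^1\frac{a_1a_0}{a_1+sa_0}\,ds=a_1\ln\frac{a_1+a_0}{a_1}\le a_1\ln\frac1{a_1}.
\]
Equality holds for $i=j$, since then $a_1=0$ or $a_1+a_0=1$. As $a_1=(r-j)\prob[X_{j+1}=e\mid I_i]$, summing over $e$ yields
\begin{equation}\label{eq:int}
A_j(\rho_i)\le\eta_i-\ln(r-j),\qquad\text{with equality for } i=j.
\end{equation}
(Entropy is written as an integral of squared errors, for Gaussian channels, in~\cite{GSV}.)

We now compare polynomials with the best predictor. The matroid enters only through the following form of complete log-concavity.

\begin{theorem}[\cite{AOV}; see also \cite{BH}]\label{thm:lc}
Let $G(z)=\sum_{B\in V}\prod_{x\in B}z_x$, where $V$ is the set of bases of a matroid of rank $r\ge2$. After differentiating $G$ along any $r-2$ vectors with nonnegative entries, the Hessian of the resulting quadratic form has at most one positive eigenvalue.
\end{theorem}

\noindent The next lemma adapts the local-to-global method of Kaufman and Oppenheim~\cite{KO}; see~\cite{ALOV,GK} for related bounds on higher eigenvalues.

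\begin{lemma}\label{lem:contract}
Let $j\le r$, and let $u_1,\dots,u_r$ be nonnegative vectors in $\mathbb{R}^m$ with $u_1=\dots=u_j$. Let $\E'$ denote expectation after reweighting by $\prod_lu_l(X_l)$, which we assume is not identically zero. For a function $F$ of $I_j$ and for $i\le j$, put $v_i=\E'[\E'[F\mid I_i]^2]$.
\begin{itemize}\itemsep0pt
\item[(a)] If $\E'F=0$, then $jv_i\le iv_j$.
\item[(b)] If $k\le i$, then $v_i\le \exp\big(-\frac{k(j-i)}{2j}\big)\,v_j+m^kv_k$.
\end{itemize}
\end{lemma}

\begin{proof}
After reweighting, $X_1,\dots,X_j$ are still in uniformly random order given $I_j$. Hence $v_i$ is nondecreasing in $i$. We claim that $c_i=i(1-v_{i-1}/v_i)$ is nondecreasing over the indices $i\ge1$ with $v_i>0$.

Let $1\le i<j$ and condition on $X_1,\dots,X_{i-1}$. Let $W$ be the matrix of joint probabilities of $(X_i,X_{i+1})$. Differentiate $G$ along the coordinates $X_1,\dots,X_{i-1}$ and along $u_{i+2},\dots,u_r$. Up to normalization, $W$ is the resulting Hessian multiplied on both sides by $\operatorname{diag}(u_1)$. By Theorem~\ref{thm:lc} it has at most one positive eigenvalue. Since $\ind^{\!\top}W\ind=1$, the determinant of the form $W$ on any pair $\ind,f$ is at most zero, so $f^\top Wf\le(\ind^{\!\top}Wf)^2$.

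Now let $h(I_i)=\E'[F\mid I_i]$, and let $\bar h$ be the average of $h$ over the $i$-subsets of $I_{i+1}$. Applying the last inequality to $f(x)=h(I_{i-1}\cup\{x\})$ gives
\[
\E'\bar h^2=\frac{v_i}{i+1}+\frac{i}{i+1}\,\E'[f(X_i)f(X_{i+1})]\le\frac{v_i+iv_{i-1}}{i+1}.
\]
Since $v_i=\E'\big[\bar h\,\E'[F\mid I_{i+1}]\big]$, the Cauchy--Schwarz inequality gives $v_i^2\le v_{i+1}\frac{v_i+iv_{i-1}}{i+1}$. For $v_i>0$ this rearranges to $c_{i+1}\ge c_i$, as claimed.

In case (a) we have $v_0=0$, so the first index $l$ with $v_l>0$, if there is one, has $c_l=l\ge1$. Hence $v_{l-1}\le(1-1/l)v_l$ for all $l$, and the product telescopes.

In case (b) we may assume $v_i>0$. If $c_i\ge k/2$, then $v_{l-1}\le(1-\frac k{2j})v_l$ for all $i<l\le j$, and the first term bounds $v_i$. Otherwise $v_{l-1}\ge(1-k/l)v_l>0$ for $l=i,i-1,\dots,k+1$. Then $v_i\le\binom ikv_k$, and the second term bounds $v_i$.
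\end{proof}

Our weight $\omega$ has the form required by the lemma. Indeed, take $u_l(x)=1$ for $x\ne e$, with $u_l(e)=0$ for $l\le j$ and $u_l(e)=1/s$ for $l>j$. Set
\[
t=\Big\lceil\frac{2r\ln k}{k}\Big\rceil,\qquad i=\max(0,j-t),\qquad h=y_i-y_0,\qquad\bar h=\E'[h\mid I_j].
\]
Since $3\le k\le r$, we have $t\le r$ and $t\le 3r\ln k/k$. We claim that some function $g$ of $I_{\min(i,k)}$ satisfies
\begin{equation}\label{eq:approx}
\|F\|^2\le\frac{\|h\|^2}{k}\quad\text{and}\quad\|g\|^2\le m^k\|h\|^2,\qquad\text{where } F=\bar h-\E'[g\mid I_j].
\end{equation}
If $i<k$, take $g=h$. Otherwise $j-i=t$. In this case put $\lambda=1/(km^k)$, and let $g$ minimize $\Phi=\|F\|^2+\lambda\|g\|^2$. At the minimum $\E'[F\mid I_k]=\lambda g$, and therefore
\[
\Phi=\langle F,\bar h\rangle=\big\langle\E'[F\mid I_i],h\big\rangle.
\]
Lemma~\ref{lem:contract}(b) gives $\|\E'[F\mid I_i]\|^2\le\|F\|^2/k+m^k\lambda^2\|g\|^2=\Phi/k$. Thus $\Phi\le\|h\|^2/k$, which proves~\eqref{eq:approx}.

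Now let
\begin{equation}\label{eq:p}
p=y_0+\E'[g\mid I_j].
\end{equation}
The second term is the average of $g$ over the subsets of $I_j$ of size $\min(i,k)$, so $p$ is a polynomial of degree at most $k$. We have $y_j-p=\E'[y_j-y_i\mid I_j]+F$. Also $\|y_j-y_i\|^2=\rho_i-\rho_j$ and $\|h\|^2\le\rho_0-\rho_j$. It follows that
\begin{equation}\label{eq:gamma}
\|y-p\|^2\le\rho_j+\gamma,\qquad\text{where }\gamma=2(\rho_i-\rho_j)+\tfrac2k(\rho_0-\rho_j).
\end{equation}
By~\eqref{eq:int}, $A_j(\gamma)\le2(\eta_i-\eta_j)+\frac2k(\eta_0-\eta_j)$.

To sum over $j$ we use the entropy bound
\begin{equation}\label{eq:eta}
\eta_0-\eta_j\le\ln\frac r{r-j},
\end{equation}
which is of the kind proved in~\cite{AOV,CGM} and can be derived here as follows. Note that $\rho_j=\min_f\E[s^{-y}(y-f(I_j))^2]$, because $y$ is known when $e\in I_j$. Apply Lemma~\ref{lem:contract}(a) at top level $r$, with weight $s^{-y}$, to $y$ minus its reweighted mean. It shows that this minimum is at least $1-j/r$ times its value at $j=0$. Summing over $e$, integrating over $s$, and using the equality in~\eqref{eq:int} gives~\eqref{eq:eta}.

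The differences $\eta_{\max(0,j-t)}-\eta_j$ sum to $\sum_{j=r-t}^{r-1}(\eta_0-\eta_j)$. Hence
\begin{equation}\label{eq:bias}
\sum_{j=0}^{r-1}A_j(\gamma)\le2\sum_{l=1}^t\ln\frac rl+\frac2k\sum_{l=1}^r\ln\frac rl\le2t\Big(1+\ln\frac{r}t\Big)+\frac{2r}k\le14\,\frac{r\ln^2k}k.
\end{equation}

It remains to bound the sampling error. Fix a triple with $s\ge1/L$, and let a superscript $a$ denote evaluation on the $a$-th sample. Put
\[
Q=\frac1N\sum_a\omega^a(y^a-y_j^a)^2,\qquad\xi^a=\omega^a(y^a-y_j^a).
\]
The terms of $Q$ lie in $[0,L]$ and have mean $\rho_j\le1$, so $\E|Q-\rho_j|\le\sqrt{L/N}$.

Condition on the sets $I^a_j$, and keep only the indices $a$ with $e\notin I_j^a$. The $\xi^a$ are then independent and have mean zero. Their variances are at most $L$, because $\omega\le L$ and the optimal conditional error is at most $1$. Let $\Pi$ be the orthogonal projection onto the span of the vector $(y_j^a)_a$ and the $D$ monomials. For a polynomial $q$ of degree at most $k$, the vector $z=(q(I_j^a)-y_j^a)_a$ lies in this span. Since $\omega^a\ge1$,
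\[
\sum_a\omega^a\big(y^a-q(I^a_j)\big)^2\ge NQ-2\,\xi\cdot z+|z|^2\ge NQ-|\Pi\xi|^2.
\]
Thus $\hat R\ge Q-P$, where $P=|\Pi\xi|^2/N$ has mean at most $(D+1)L/N$. On the other hand, $\E\hat R\le\rho_j+\gamma$ by~\eqref{eq:gamma}. Therefore
\[
\E|\hat R-\rho_j|\le\E[\hat R-Q+P]+\E P+\E|Q-\rho_j|\le\gamma+\frac{2(D+1)L}N+\sqrt{\frac LN}\le\gamma+\frac2{m^2}.
\]

Each $\rho_i$ is nonincreasing in $s$ and lies in $[0,1]$. Its average over the grid is therefore at most its integral, and at least its integral minus $1/L$. Replacing integrals by grid averages thus changes $\rho_j$ by at most $1/L$, and increases $\gamma$ by at most $3/L$. The total weight of all pairs $(j,e)$ is $\sum_jm/(r-j)\le m^2$. By~\eqref{eq:chain}, \eqref{eq:int} and~\eqref{eq:bias},
\begin{equation}\label{eq:final}
\E|w-\ln n|\le14\,\frac{r\ln^2k}k+m^2\Big(\frac2{m^2}+\frac4L\Big)\le20\,\frac{r\ln^2k}k.
\end{equation}
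Markov's inequality now gives the theorem.
\end{proof}

\section{Bounding the number of samples from below}

We follow the plan of~\cite{Eldan}, which is to delete a random part of a symmetric set in a way that few samples cannot detect. To preserve the matroid axioms we use the colouring of Graham and Sloane~\cite{GS}. Deleting one fixed colour would be easy to notice, so we choose a new colour in each of exponentially many regions.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large even $m$ and all $0<\Delta\le cm/\ln^2m$. Suppose that, for every matroid of rank $m/2$ on $[m]$, an algorithm with probability at least $2/3$ draws at most $N$ samples and returns $\hat n$ with $|\ln\hat n-\ln n|\le\Delta$. Then
\[
N\ge\exp\big(c\min(m,\sqrt{m/\Delta})\big).
\]
\end{theorem}

In particular, polynomially many samples cannot achieve $\Delta=o(m/\ln^2m)$.

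\begin{proof}
Let $b$ be the largest multiple of $16$ not exceeding $\min(m,\sqrt{m/\Delta}/40)$. For $c$ small enough, $b\ge100\ln m$. It suffices to rule out $N=\lfloor e^{b/50}\rfloor$.

Let $U$ be the family of $(b/2)$-subsets of $[b]$, with distance $d(A,A')=|A\setminus A'|$. For fixed $A$ and uniform $A'$ this distance is hypergeometric, with $b/2$ draws and mean $b/4$. Hoeffding's inequality~\cite{Hoeffding} bounds the probability of falling $x$ below the mean by $\exp(-4x^2/b)$, so
\begin{equation}\label{eq:far}
\prob[d(A,A')\le b/8]\le\pi:=e^{-b/16}.
\end{equation}
Let $R=b/16-1$, and let $\beta_l=\sum_{i\le l}\binom{b/2}i^2$ be the size of a ball of radius $l$. The last term of $\beta_{R+1}$ is at most $64$ times the preceding one, so $\beta_{R+1}\le65\beta_R$.

Make each member of $U$ a \emph{centre} independently with probability $1/\beta_{R+1}$, and give each centre an independent uniform colour in $\mathbb Z_b$. Delete $A\in U$ if all of the following hold:
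\begin{itemize}\itemsep0pt
\item exactly one centre is within distance $R+1$ of $A$;
\item that centre is within distance $R$ of $A$;
\item its colour equals $\sum_{x\in A}x\bmod b$.
\end{itemize}
Every set is deleted with the same probability $q$, where $\frac1{180b}\le\frac1{65eb}\le q\le\frac1b$. The deletions of sets at pairwise distance greater than $b/8$ are mutually independent, since they depend on disjoint balls.

Two sets at distance $1$ are never both deleted: they would share their centre, but their sums differ modulo $b$. Hence the surviving sets are the bases of a matroid. To check the exchange axiom, let $A,A'$ survive and let $x\in A\setminus A'$. If $d(A,A')=1$, the exchange gives $A'$. Otherwise there are at least two replacements for $x$ in $A'\setminus A$. They give sets at distance $1$ from each other, so one of them survives.

Let $\ell=\lfloor m/b\rfloor$. Let $M_1$ be the direct sum of $\ell$ independent blocks of this kind and a uniform matroid of half rank on the remaining elements. Let $M_0$ be the same sum with nothing deleted, and let $n_1,n_0$ be the numbers of bases.

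The fraction of sets deleted in a block has mean $q$, and variance at most $\pi$ by~\eqref{eq:far}. The sum of these $\ell$ fractions is at most $\ln(n_0/n_1)$. By Chebyshev's inequality, with probability at least $1-4\pi/(\ell q^2)=1-o(1)$,
\begin{equation}\label{eq:gap}
\ln\frac{n_0}{n_1}\ge\frac{\ell q}2\ge\frac m{720\,b^2}>2\Delta.
\end{equation}

Next we compare the samples. In one block of $M_1$, generate $N$ samples by proposing uniform members of $U$ and rejecting the deleted ones. Except with probability $2N^2\pi$, the first $2N$ proposals are at pairwise distance greater than $b/8$. Given such proposals, the rejections are independent coin flips of bias $q$. A process that always rejects by such coin flips outputs independent uniform members of $U$. It needs more than $2N$ proposals with probability at most $(4/b)^N$. Summing over the blocks, the total variation distance between $N$ samples of the random matroid $M_1$ and $N$ samples of $M_0$ is at most
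\[
m\big(2N^2\pi+(4/b)^N\big)=o(1).
\]
So, on input $M_1$, with probability at least $2/3-o(1)$ the algorithm stops within $N$ samples and returns $\hat n$ with $|\ln\hat n-\ln n_0|\le\Delta$. When~\eqref{eq:gap} holds this answer is wrong, a contradiction.
\end{proof}

\section{Matching the upper bound for statistical queries}

A statistical query of tolerance $\tau$ specifies a function $\psi$ from subsets of $[m]$ to $[0,1]$. It receives an arbitrary value within $\tau$ of $\E\psi(B)$, where $B$ is a uniform basis~\cite{Kearns}. Queries may be adaptive and $\psi$ may be of any complexity. In this model low-degree regression is essentially the best possible method.

\begin{theorem}\label{thm:sq}
(i) For $3\le k\le r$, one can estimate $\ln n$ within $20r\ln^2k/k$ using $m^{O(k)}$ statistical queries of tolerance $m^{-O(k)}$.

(ii) There is a constant $c>0$ such that the following holds for all large even $m$ and all $0<\Delta\le cm/\ln m$. Let $K=\exp(c\min(m,m/\Delta))$. No algorithm making at most $K$ queries of tolerance $1/K$ estimates $\ln n$ within $\Delta$, with probability at least $2/3$, for all matroids of rank $m/2$ on $[m]$.
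\end{theorem}

\begin{proof}
We begin with (i), in the notation of Theorem~\ref{thm:upper}. The task is to bound the coefficients of the polynomials, so that approximate averages suffice.

Let $\beta=1/(3Dm^4)$. Query $\prob[T\subseteq B]$ with tolerance $\beta$ for all $|T|\le k$, and call $T$ \emph{rare} if the answer is at most $2\beta$. Let $\mathcal G$ be the event that $B$ contains no rare set. It fails with probability at most $3\beta D=m^{-4}$. For a triple with $s\ge 1/L$ and a polynomial $q$, put
\[
R'(q)=\E\big[\ind_{\mathcal G}\,\omega\,(y-q(I_j))^2\big].
\]
Clipping $q$ to $[0,1]$ cannot increase its error, and $\omega\le L$. Hence $R'(q)\ge\rho_j-m^{-2}$ for every $q$.

The polynomial $p$ of~\eqref{eq:p} has $R'(p)\le\rho_j+\gamma$. Dropping its monomials $T$ that are rare or contain $e$ does not change $R'(p)$. Every remaining $T$ has $\prob[T\subseteq B]\ge\beta$, and so
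\[
\E\big[\omega\,\ind[I_{|T|}=T]\big]\ge\frac{\beta}{r\binom r{|T|}}\ge\frac\beta{m^{k+1}}.
\]
Since $\|g\|^2\le m^k$ by~\eqref{eq:approx}, all remaining coefficients are at most $C=1+m^{k+1}/\sqrt\beta=m^{O(k)}$ in absolute value.

Now $R'(q)$ is a quadratic function of the coefficients of $q$. After averaging over the random order, its own coefficients are expectations of functions of $B$ bounded by $2L$. So $O(D^2)$ queries of tolerance $m^{-O(k)}$ determine $R'$ within $m^{-2}$ on all polynomials with coefficients in $[-C,C]$. Let $\hat R$ be the minimum of the estimate over these polynomials. Then $|\hat R-\rho_j|\le\gamma+2/m^2$, and summing as in~\eqref{eq:final} proves (i).

For (ii), let $b$ be the largest multiple of $16$ not exceeding $\min(m,m/(9\Delta))$. For $c$ small enough, $b\ge100\ln m$ and $K\le e^{b/100}$. Define $U,\pi,\ell$ and $M_0$ from $b$ as in the proof of Theorem~\ref{thm:lower}. Each block of $M_1$ is now the column matroid of an independent uniform $(b/2)\times b$ matrix over $\mathbb F_2$. If the matrix does not have full rank, we use the uniform matroid instead.

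Consider one block, and let $Z_A$ indicate that the columns in $A\in U$ are independent. Put $\alpha_i=\prod_{l=1}^i(1-2^{-l})$. Then $\E Z_A=\alpha_{b/2}\in[0.28,0.5]$ and $\E[Z_{A'}\mid Z_A=1]=\alpha_{d(A,A')}$. Therefore
\[
0\le\operatorname{Cov}(Z_A,Z_{A'})\le2^{-d(A,A')}.
\]
For $f:U\to[-1,1]$, let $S_f$ be the average of $f(A)Z_A$ over $U$. By~\eqref{eq:far}, the variance of $S_f$ is at most $\pi+2^{-b/8}\le2\pi$. In particular $S_1\in[0.2,0.6]$ except with probability $O(\pi)$. So with probability $1-o(1)$ this holds in every block, and then
\[
\ln\frac{n_0}{n_1}\ge\frac\ell2\ge\frac m{4b}>2\Delta.
\]

Let $\psi:U\to[0,1]$ have average $\bar\psi$. When $S_1>0$, its mean over the bases of the block is $\bar\psi+S_{\psi-\bar\psi}/S_1$. As $S_{\psi-\bar\psi}$ has mean zero, this differs from $\bar\psi$ by $O(\sqrt\pi)$ in expected absolute value. For a query on all of $[m]$, pass from $M_0$ to $M_1$ one block at a time, averaging $\psi$ over the other blocks. The means of the query under $M_0$ and $M_1$ then differ by $O(m\sqrt\pi)$ in expectation.

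Finally, answer every query with its exact mean under $M_0$. The queries and the output are then independent of $M_1$. By Markov's inequality and a union bound, all answers are also valid for $M_1$, except with probability $O(K^2m\sqrt\pi)=o(1)$. The output would thus be within $\Delta$ of $\ln n_0$ with probability at least $2/3$, and within $\Delta$ of $\ln n_1$ with probability at least $2/3-o(1)$. This is impossible, since with probability $1-o(1)$ these two numbers differ by more than $2\Delta$.
\end{proof}

\end{document}
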